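\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
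\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[The qubit cost of noisy universal approximation]{The Qubit Cost of Universal Approximation for Noisy Quantum Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many qubits a noisy quantum neural network (QNN) needs to approximate all Fourier-integrable functions to accuracy~$\delta$ with bounded shot noise. The result covers every non-constant single-qubit noise channel, every architecture and every depth, and exactly three answers occur. Under dephasing of any strength, one qubit suffices. Under any other non-unitary unital noise, the cost is of order $\delta^{-2}/\log(1/\delta)$; with $q$ qubits and noise rate~$\eps$, the best possible error is $\sqrt{\eps/q}$ up to a logarithm. Under non-unital noise, the cost is of order $\log(1/\delta)$, using gates of bounded size, and two-qubit gates if the noise is weak and Markovian. In particular, the logarithmic qubit count of the noiseless theory survives amplitude damping, whereas Pauli twirling the same noise raises it exponentially.
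\end{abstract}
\maketitle

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

An approximation theorem for quantum circuits says something about a physical device only if it holds at a fixed noise rate per qubit and per time step. The designer can add qubits or layers, but cannot make the noise vanish as the target accuracy improves. In this paper, we find the best accuracy available under this constraint, as a function of the number of qubits and of the noise channel.

Gonon and Jacquier~\cite{GJ} proved a quantum version of Barron's theorem~\cite{Barron}: a noiseless circuit with $n$ blocks on $\lceil\log_2(4n)\rceil$ qubits approximates a function~$f$ to within $\|\widehat f\|_{L^1}/\sqrt n$. Gonon, Jacquier and Mordarski~\cite{GJM} identified this logarithmic qubit count as the quantum feature of the construction, and asked what remains of such theorems under noise. For their circuit, they showed that depolarising noise multiplies the signal by a factor~$\alpha$, which an affine correction undoes at the price of $\alpha^{-2}$ times more shots. At a fixed local noise rate, however, $\alpha$ is exponentially small in~$n$. They left other architectures, non-unital noise and fault-tolerant regimes open. All three are part of the following question:

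\begin{center}
\textit{For a given noise channel, how many qubits does accuracy~$\delta$ cost?}
\end{center}

The closest earlier result concerns computation time. Ben-Or, Gottesman and Hassidim~\cite{BGH}, building on~\cite{ABIN}, divided weak qubit noise into depolarising, dephasing and non-unital classes, which permit logarithmically, polynomially and exponentially long quantum computations. We meet the same three classes, in a different order. Their scheme for non-unital noise, and its local version~\cite{SS}, have polylogarithmic overhead and do not protect gates whose angles depend on a continuous input. Exponential limits on memory time were proved in~\cite{FMS,BSL}, and~\cite{BSL} stores a bit for an exponential time under damping, using gates on the whole register. Random circuits under non-unital noise, in contrast, are effectively shallow~\cite{Mele}.

On the approximation side, one noiseless qubit is known to be universal~\cite{PS}. Studies of small re-uploading models found that twirling amplitude damping reduces their output range~\cite{vRSG}, and that a trainable output scale converts most of this loss into additional shots~\cite{Nguyen}. To our knowledge, matching upper and lower bounds on the qubit cost of approximation were not known for depolarising noise or for any non-unital channel.

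\medskip
\noindent\emph{Contributions.}
\begin{enumerate}
\item[(i)] \emph{Lower bounds for all architectures} (Section~\ref{sec:lower}, Theorems~\ref{thm:lowerunital} and~\ref{thm:lowernonunital}). Every qubit channel other than a unitary or a dephasing channel imposes an error floor on $q$ qubits. It holds at any depth, for gates of any size and for any classical post-processing of bounded second moment.
\item[(ii)] \emph{Optimal approximation under unital noise} (Section~\ref{sec:unital}, Theorem~\ref{thm:unital}). Unentangled qubits attain this floor. Only the slowest decay rate of the channel matters, so that one qubit achieves the rate $n^{-1/2}$ with $4n$ layers even if it is completely dephased after each of them.
\item[(iii)] \emph{Optimal approximation under non-unital noise} (Section~\ref{sec:nonunital}, Theorem~\ref{thm:nonunital}). The error $3\|\widehat f\|_{L^1}/\sqrt n$ is attained on $O(\log n)$ qubits, with neither resets nor intermediate measurements. The main step turns unprotected data gates into a protected random bit. The same construction approximates every continuous function on a cube uniformly.
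\item[(iv)] \emph{Consequences} (Section~\ref{sec:consequences}). Pauli twirling can raise the qubit cost exponentially, and the three regimes are already separated by a portfolio of truncated Black-Scholes Puts.
\end{enumerate}

\noindent\textbf{Scope and limitations.}
Noise acts independently on every qubit, idle or not, after every layer. One circuit serves all shots, and gates may join arbitrary qubits. The results concern the existence of parameters, not their training, and claim no advantage over classical networks. Constants are not optimised; those of Section~\ref{sec:nonunital} are very large.

\medskip
\noindent\textbf{Outline.}
Section~\ref{sec:model} defines the model and Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:unital} and~\ref{sec:nonunital} construct the networks. Section~\ref{sec:consequences} combines these results and gives examples.

\medskip
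\noindent\emph{Main result at a glance.}
Let $\Ee(q,R)$ be the worst case, over targets with $\|\widehat f\|_{L^1}\le1$, of the best $L^2(\mu)$ error of a $q$-qubit noisy QNN whose single-shot output has second moment at most~$R^2$. Let $Q(\delta)$ be the least~$q$ with $\Ee(q,R)\le\delta$. For a unital channel, let $\lambda$ be the norm of its action on Bloch vectors; $\lambda=1$ characterises the identity and the dephasing channels, up to unitaries. Below, $R_0$ is an absolute constant.

\begin{theorem}[Trichotomy]\label{thm:main}
Let $\Nn$ be a non-constant qubit channel, $\mu$ a probability measure on~$\RR^d$ with a density, and $R\ge R_0$. There is $k_0=k_0(\Nn)$ such that, if gates on $k_0$ qubits are allowed, then, as $\delta\to0$,
\[
Q(\delta)\ \begin{cases}
=1, & \text{if $\Nn$ is unital and $\lambda=1$},\\[2pt]
\asymp\log(1/\delta), & \text{if $\Nn$ is not unital},\\[2pt]
\asymp\dfrac{1}{\delta^{2}\log(1/\delta)}, & \text{if $\Nn$ is unital and $\lambda<1$}.
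\end{cases}
\]
One may take $k_0=1$ for unital channels, and $k_0=2$ for $\Nn=\E^{\tau\Ll}$ with $\Ll$ a Lindblad generator and $0<\tau\le\tau_0(\Ll)$. The implied constants depend only on~$\Nn$ and~$R$. The upper bounds hold for every probability measure~$\mu$, and the lower bounds for gates of any size.
\end{theorem}

For unital channels with $\eps:=1-\lambda\in(0,\frac12]$, we obtain more precisely, with absolute constants,
\begin{equation}\label{eq:law}
c\sqrt{\frac{\eps}{q\log(2qR/\eps)}}\le\Ee(q,R)\le C\sqrt{\frac{\eps}{q\log(qR)}}.
\end{equation}
The two sides agree up to a constant as soon as $qR\ge1/\eps$.

\section{Noisy quantum neural networks}\label{sec:model}

\subsection{Notations and background}
We write $\widehat f(\xi):=\int\E^{-2\I\pi x\cdot\xi}f(x)\D x$. The target class is the class $\Ff_1$ of~\cite{GJ,GJM},
\[
\Ff:=\big\{f:\RR^d\to\RR \text{ continuous and integrable, with } \|\widehat f\|_{L^1}\le1\big\}.
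\]
Let $\Bb$ be the space of real-valued functions $f(x)=\int\E^{\I a\cdot x}\nu(\D a)$, with $\nu$ a complex measure, and set $\|f\|_{\Bb}:=|\nu|(\RR^d)$. It is a Banach algebra under pointwise multiplication, and its unit ball contains~$\Ff$. The letters $c$ and~$C$ denote positive constants that may change from line to line. Both of our constructions use the following form of Maurey's sampling argument~\cite{Barron}.

\begin{lemma}\label{lem:phase}
If $\|f\|_{\Bb}\le1$, there is a random affine function $\varphi:\RR^d\to\RR$ such that, for every~$x$, the angle $\varphi(x)$ modulo~$2\pi$ has density $t\mapsto(1+f(x)\cos t)/(2\pi)$.
\end{lemma}

\begin{proof}
Write $\nu=\E^{\I\beta}|\nu|$. Draw $(a,\beta(a))$ according to~$|\nu|$, and put the remaining mass at $(0,\pi/2)$, so that $\EE[\cos(a\cdot x+\beta)]=f(x)$. Independently, let $\psi$ have density $(1+\cos t)/(2\pi)$ on $[0,2\pi]$ and let $s$ be a uniform sign. Then $\varphi(x):=s(a\cdot x+\beta+\psi)$ has density $\EE[1+\cos(st-a\cdot x-\beta)]/(2\pi)$ at~$t$, as required.
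\end{proof}

\subsection{Noisy circuits and their cost}
Fix a qubit channel~$\Nn$ and a gate size $k\in\NN\cup\{\infty\}$.

\begin{definition}\label{def:qnn}
A \emph{gate} is either a unitary on at most $k$ qubits that does not depend on the input $x\in\RR^d$, or a one-qubit \emph{data gate} $V\E^{-\I(a\cdot x+b)Z/2}W$, with $a\in\RR^d$, $b\in\RR$ and $V,W$ unitary. A \emph{layer} consists of gates on disjoint sets of qubits, followed by~$\Nn^{\otimes q}$. A \emph{noisy QNN} applies finitely many layers to $|0\rangle^{\otimes q}$, measures each qubit in a basis of its choice, and applies a real function~$h$ to the outcome $z\in\{\pm1\}^q$. Its \emph{output} is $F(x):=\EE_x[h(z)]$. It has \emph{scale}~$R$ if $\EE_x[h(z)^2]\le R^2$ for all~$x$.
\end{definition}

A network of scale~$R$ is evaluated with standard error at most $R/\sqrt{N_{\mathrm{shots}}}$. Without a bound on the scale, an arbitrarily faint signal could be amplified for free. The compiled circuit of~\cite{GJM}, with or without its affine correction, is an architecture of this form with $k=2$. We set
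\[
\Ee(q,R):=\sup_{f\in\Ff}\ \inf_F\ \|f-F\|_{L^2(\mu)},\qquad Q(\delta):=\min\{q\ge1:\Ee(q,R)\le\delta\},
\]
where $F$ runs over the outputs of noisy QNNs with $q$ qubits and scale~$R$.

\begin{remark}\label{rem:absorb}
Composing $\Nn$ with unitaries on either side does not change the set of outputs, since they can be absorbed into the gates and the measurement. A unital channel may therefore be replaced by a Pauli channel~\cite{KR}. Its Bloch matrix may be taken to be $\diag(\lambda_1,\lambda_2,\lambda)$ with $|\lambda_1|,|\lambda_2|\le\lambda$.
\end{remark}

\section{Lower bounds}\label{sec:lower}

In this section, $\mu$ has a density and $R\ge1$.

\subsection{From loss of memory to approximation error}
We first show that $m$ data gates cannot beat the rate $m^{-1/2}$, even without noise. The idea of counting independent frequencies comes from~\cite{GVT}.

\begin{lemma}\label{lem:count}
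For any $m\in\NN$ and $H,\eta>0$, there is $f\in\Ff$ such that $\|f-F\|_{L^2(\mu)}\ge(8m)^{-1/2}-\eta$ for the output $F$ of every network with at most $m$ data gates and $|h|\le H$.
\end{lemma}

\begin{proof}
As a function of the $m$ angles, the output is a trigonometric polynomial of degree at most one in each, bounded by~$H$. Hence
\[
F(x)=\sum_{s\in\{-1,0,1\}^m}c_s\,\E^{\I a(s)\cdot x},\qquad a(s):=\sum_{j=1}^m s_ja_j,\qquad |c_s|\le H.
\]
For large $\omega$, let $f_\omega(x):=\frac1{2m}\sum_{l=1}^{2m}\cos(\omega^lx_1)$. Say that $l$ is \emph{hit} if $|a(s)-\omega^le_1|\le\sqrt\omega$ for some~$s$, where $e_1$ is the first coordinate vector. Any $m+1$ vectors of $\{-1,0,1\}^m$ satisfy a non-trivial integer relation with coefficients bounded by some~$C_m$. If $m+1$ indices were hit, we would therefore have $|\sum_lu_l\omega^l|\le(m+1)C_m\sqrt\omega$ for integers $|u_l|\le C_m$, not all zero. This is impossible for large~$\omega$, since the left-hand side is then at least $\omega/2$.

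Let $g$ be the sum of $\cos(\omega^lx_1)$ over $m$ indices that are not hit. The set of frequencies $a(s)$ is symmetric, so the Riemann-Lebesgue lemma gives, in $L^2(\mu)$ and uniformly in~$F$ as $\omega\to\infty$,
\[
\langle F,g\rangle\to0,\qquad\langle f_\omega,g\rangle\to\tfrac14,\qquad\|g\|^2\to\tfrac m2.
\]
By Cauchy-Schwarz, $\|f_\omega-F\|\ge(8m)^{-1/2}-\eta/2$ for all~$F$ once $\omega$ is large. Finally, $\E^{-t|x|^2}f_\omega(x)$ belongs to~$\Ff$ for $t>0$, and tends to~$f_\omega$ in $L^2(\mu)$ as $t\downarrow0$.
\end{proof}

Let $\zeta(T)$ be the supremum of $\|\Phi(\rho)-\Phi(\rho')\|_1$ over all $q$-qubit states $\rho,\rho'$ and all channels~$\Phi$ made of $T$ layers.

\begin{proposition}\label{prop:memory}
If $128R^2qT\zeta(T)\le1$, then $\Ee(q,R)\ge(32qT)^{-1/2}$.
\end{proposition}

\begin{proof}
Take a network of scale~$R$ with output~$F$. Clipping $h$ to $[-H,H]$ changes it by at most $h^2/H$. If there are more than $T$ layers, delete all but the last~$T$. The resulting network has at most $qT$ data gates, and its output~$F'$ satisfies
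\begin{equation}\label{eq:truncate}
\sup_x|F(x)-F'(x)|\le R^2/H+H\zeta(T).
\end{equation}
For $H=R^2\sqrt{128qT}$, the right-hand side is at most $(32qT)^{-1/2}=\frac12(8qT)^{-1/2}$. Apply Lemma~\ref{lem:count} with $m=qT$ and let $\eta\to0$.
\end{proof}

\subsection{Unital noise}

\begin{theorem}\label{thm:lowerunital}
If $\Nn$ is unital and $\eps:=1-\lambda>0$, then, with an absolute constant $c>0$,
\[
\Ee(q,R)\ge c\sqrt{\frac{\eps}{q\log(2qR/\eps)}}.
\]
\end{theorem}

\begin{proof}
We adapt the entropy argument for depolarising noise~\cite{ABIN,MFW}. By Remark~\ref{rem:absorb}, we may assume that $\Nn$ is a Pauli channel with $p_I\ge p_Z\ge p_X\ge p_Y$. Then $1-2(p_X+p_Y)\le\lambda$, so that $p_X\ge\eps/4$ and
\[
\Nn=\tfrac\eps4\,\mathcal D_X+\tfrac\eps4\,\mathcal D_Z+\big(1-\tfrac\eps2\big)\Nn',
\]
where $\mathcal D_X,\mathcal D_Z$ dephase completely in the $X$ and $Z$ bases and $\Nn'$ is a Pauli channel. For a qubit~$A$ and any system~$B$, the uncertainty relation of~\cite{Berta} states, with entropies in bits, that
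\[
S(A|B)_{\mathcal D_X(\rho)}+S(A|B)_{\mathcal D_Z(\rho)}\ge1+S(A|B)_\rho .
\]
Write $A'$ for the qubit after~$\Nn$. Concavity of the conditional entropy gives $S(A'|B)\ge\frac\eps4+(1-\frac\eps4)S(A|B)$. By the chain rule and data processing,
\[
S\big(\Nn^{\otimes q}(\rho)\big)=\sum_iS(A_i'|A'_{<i})\ge\sum_iS(A_i'|A_{<i})\ge\tfrac{q\eps}4+\big(1-\tfrac\eps4\big)S(\rho).
\]
Each layer thus multiplies $q-S(\rho)$ by at most $1-\eps/4$. Pinsker's inequality yields
\begin{equation}\label{eq:zetaunital}
\zeta(T)\le3\sqrt q\,\E^{-\eps T/8}.
\end{equation}
Since $T\E^{-\eps T/16}\le16/\eps$, Proposition~\ref{prop:memory} applies with $T=\lceil16\eps^{-1}\log(6144R^2q^{3/2}/\eps)\rceil$.
\end{proof}

\subsection{Non-unital noise}
The next lemma follows~\cite{FMS} in using the Choi matrix of $\Nn^\dagger\circ\Nn$.

\begin{lemma}\label{lem:contract}
If $\Nn$ is not unital, there is $c_{\Nn}\in(0,1)$ such that, for all~$q$ and all states $\rho,\rho'$,
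\[
\|\Nn^{\otimes q}(\rho-\rho')\|_1\le(1-c_{\Nn}^q)^{1/2}\|\rho-\rho'\|_1.
\]
\end{lemma}

\begin{proof}
Let $(K_i)$ be Kraus operators of~$\Nn$. We claim that the products $K_i^\dagger K_j$ span all $2\times2$ matrices. Their span contains~$I$ and is closed under adjoints. If it were proper, it would therefore be orthogonal to~$Z$ in a suitable input basis. The families $(K_i|0\rangle)$ and $(K_i|1\rangle)$ would then have the same Gram matrix, so that $K_i|1\rangle=WK_i|0\rangle$ for a unitary~$W$. With $\rho_0:=\Nn(|0\rangle\langle0|)$, trace preservation gives $\Tr[W\rho_0]=0$. This forces $W$ to be a rotation by~$\pi$ about an axis orthogonal to the Bloch vector of~$\rho_0$. Hence $\Nn(I)=\rho_0+W\rho_0W^\dagger=I$, a contradiction.

The Choi matrix of $\Nn^\dagger\circ\Nn$ is thus positive definite, and $\Nn^\dagger\circ\Nn-c_{\Nn}\Tr[\cdot]I$ is completely positive for some $c_{\Nn}\in(0,1)$. Taking tensor powers gives $\Tr[\Nn^{\otimes q}(\rho)\Nn^{\otimes q}(\rho')]\ge c_{\Nn}^q$. The squared fidelity dominates this trace, so the Fuchs-van de Graaf inequality gives $\|\Nn^{\otimes q}(\rho-\rho')\|_1\le2(1-c_{\Nn}^q)^{1/2}$. Apply this to the normalised positive and negative parts of $\rho-\rho'$.
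\end{proof}

\begin{theorem}\label{thm:lowernonunital}
If $\Nn$ is not unital, then $\Ee(q,R)\ge\E^{-Cq}/\sqrt{\log(2R)}$, with $C$ depending only on~$\Nn$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:contract} gives $\zeta(T)\le2\exp(-c_{\Nn}^qT/2)$. Proposition~\ref{prop:memory} then applies with $T=\lceil4c_{\Nn}^{-q}\log(1024R^2qc_{\Nn}^{-q})\rceil$.
\end{proof}

\section{Universal approximation under unital noise}\label{sec:unital}

\begin{theorem}\label{thm:unital}
There are absolute constants $C$ and~$R_0$ with the following property. Let $\Nn$ be unital with $\lambda>0$, and let $n,q\in\NN$ and $R\ge R_0$ satisfy $\lambda^{-8n}\le qR$. For any probability measure~$\mu$ and any $f$ with $\|f\|_{\Bb}\le1$, there is a noisy QNN of scale~$R$, with $q$ qubits and $4n$ layers of one-qubit gates, such that
\[
\|f-F\|_{L^2(\mu)}\le\frac{C}{\sqrt{nq}}.
\]
\end{theorem}

The Bloch vector will stay near the axis that decays most slowly, and each Fourier term will tilt it slightly. The resulting loss of polarisation is a non-linear function of the average term, which we invert beforehand in the algebra~$\Bb$.

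\subsection{One noisy qubit}
Let the Bloch matrix be $\Lambda=\diag(\lambda_1,\lambda_2,\lambda)$, and let $R_\varphi$ be the rotation by~$\varphi$ about the $z$-axis. For a unit vector $u\in\RR^2$ and an angle~$\theta$ chosen below, the rotation that tilts $e_z$ towards~$u$ is
\[
T(u):=\begin{pmatrix}I_2-(1-\cos\theta)uu^\top&\sin\theta\,u\\-\sin\theta\,u^\top&\cos\theta\end{pmatrix}.
\]
With $e:=(1,0)$ and $u_\varphi:=(\cos\varphi,\sin\varphi)$, we have $T(u_\varphi)=R_\varphi T(e)R_{-\varphi}$. A \emph{block} with phase~$\varphi$ consists of four layers, whose gates are, in order,
\[
T(e)R_{-\varphi}T(e),\qquad R_{\pi/2},\qquad R_{\varphi-\pi},\qquad R_{\pi/2}.
\]
The first and third are data gates when $\varphi$ is affine in~$x$. We have $\Lambda R_{\pi/2}\Lambda=R_{\pi/2}\diag(\lambda_1\lambda_2,\lambda_1\lambda_2,\lambda^2)$, and this diagonal matrix commutes with every~$R_\varphi$. The noisy block therefore acts as $\lambda^4\Gamma M(\varphi)$, where
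\[
M(\varphi):=T(u_\varphi)T(e),\qquad\Gamma:=\diag(\gamma,\gamma,1),\qquad\gamma:=(\lambda_1\lambda_2/\lambda^2)^2\in[0,1].
\]
After $n$ blocks, the expectation of~$Z$ is $\lambda^{4n}Y$, with
\[
Y:=e_z^\top\,\Gamma M(\varphi_n)\cdots\Gamma M(\varphi_1)\,e_z\in[-1,1].
\]

\begin{lemma}\label{lem:qubit}
There are absolute constants $\kappa\in(0,1)$ and~$C$ such that, with $\ell:=1+\gamma+\dots+\gamma^{n-1}$ and $\theta:=\sqrt{\kappa/(n\ell)}$, the following hold.
\begin{enumerate}
\item[(i)] Changing one phase $\varphi_j$ changes $Y$ by at most $C/n$.
\item[(ii)] There is a real polynomial~$\Psi$, with $|\Psi|\le2$ on the complex unit disc and $|\Psi'(0)|\ge\kappa/4$, such that $\EE[Y]=\Psi(g)$ whenever the phases are independent with density $(1+2g\cos t)/(2\pi)$, $g\in[-\frac12,\frac12]$.
\end{enumerate}
\end{lemma}

\begin{proof}
All implied constants are absolute.

(i) Write $Y=w^\top M(\varphi_j)v$, where $v$ and~$w$ are obtained from~$e_z$ by the preceding matrices and by the transposes of the following ones. Both have norm at most one. Since $\|M(\varphi)-I\|\le2\theta$, each step turns a component of length~$t$ in the $xy$-plane into one of length at most $\gamma(t+2\theta)$. The $xy$-components of $v$ and~$w$ thus have length at most $2\theta\ell$. In the decomposition $\RR^2\oplus\RR$, the matrix $M(\varphi)-I$ has diagonal blocks $O(\theta^2)$ and off-diagonal blocks $O(\theta)$. Hence $Y$ changes by $O(\theta^2\ell)=O(1/n)$.

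(ii) Under the given density, $\EE[u_\varphi]=ge$ and $\EE[u_\varphi u_\varphi^\top]=I_2/2$. The matrix $\EE[M(\varphi)]$ therefore preserves the $xz$-plane, on which it equals
\[
\begin{pmatrix}\frac{1+\cos\theta}2&g\sin\theta\\-g\sin\theta&\cos\theta\end{pmatrix}\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix}.
\]
Start from $(x_0,z_0)=(0,1)$, apply this matrix and then $\diag(\gamma,1)$ at each step, and set $\Psi(g):=z_n$. This is a real polynomial, and $\EE[Y]=\Psi(g)$ by independence. For complex $|g|\le1$,
\begin{align*}
x_j&=\gamma\big(1+O(\theta^2)\big)x_{j-1}+\gamma\big(\theta(1+g)+O(\theta^3)\big)z_{j-1},\\
z_j&=\big(1-\theta^2(1+g)+O(\theta^4)\big)z_{j-1}-\big(\theta(1+g)+O(\theta^3)\big)x_{j-1}.
\end{align*}
Since $n\theta^2\le\kappa$, a product of at most $n$ factors $1+O(\theta^2)$ is $1+O(\kappa)$. If $|z_i|\le2$ for all $i<j$, the first line gives $x_i=O(\theta\ell)$ for $i\le j$, and the second then gives $z_j=1+O(n\theta^2\ell)=1+O(\kappa)$. For small~$\kappa$, these bounds and $|z_j|\le2$ hold for all $j\le n$ by induction. Substituting them back yields $x_j=\theta(1+g)\sum_{i=1}^j\gamma^i+O(\kappa\theta\ell)$, and then
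\[
\Psi(g)=1-n\theta^2(1+g)-\theta^2(1+g)^2\sum_{i=1}^{n-1}(n-i)\gamma^i+O(\kappa^2).
\]
By Cauchy's estimate and Chebyshev's sum inequality,
\[
-\Psi'(0)\ge\theta^2\sum_{i=0}^{n-1}(n-i)\gamma^i-O(\kappa^2)\ge\frac{\theta^2n\ell}2-O(\kappa^2)\ge\frac\kappa4,
\]
provided $\kappa$ is small enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unital}}
Write $\Psi(g)=\sum_jc_jg^j$, so that $|c_j|\le2$ and $|c_1|\ge\kappa/4$. Set $\varrho:=\kappa/100$ and $K:=800/\kappa^2$. On the ball of radius~$\varrho$ in~$\Bb$, consider the map
\[
g\longmapsto\frac1{c_1}\Big(\frac fK-\sum_{j\ge2}c_jg^j\Big).
\]
Its Lipschitz constant is at most $\frac4\kappa\sum_{j\ge2}2j\varrho^{j-1}\le48\varrho/\kappa<\frac12$, and the image of~$0$ has norm at most $\varrho/2$. It therefore has a fixed point~$g$, which satisfies $\|2g\|_{\Bb}\le1$ and $\Psi(g(x))=c_0+f(x)/K$ for all~$x$.

Run $n$ blocks on each of the $q$ qubits, with $nq$ independent phases given by Lemma~\ref{lem:phase} for the function~$2g$. Measure~$Z$ on each qubit and set
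\[
h(z):=K\Big(\frac{\lambda^{-4n}}q\sum_{i=1}^qz_i-c_0\Big),\qquad\text{so that}\qquad F(x)=K\Big(\frac1q\sum_{i=1}^qY_i(x)-c_0\Big).
\]
Over the choice of phases, $F(x)$ has mean~$f(x)$. By the Efron-Stein inequality, a function of $n$ independent variables that changes by at most~$\Delta$ with each of them has variance at most $n\Delta^2/4$~\cite[Corollary~3.2]{BLM}. Lemma~\ref{lem:qubit}(i) thus bounds the variance of $F(x)$ by $C/(nq)$. By Fubini's theorem, some choice of phases attains the stated error.

For any fixed phases, the outcomes~$z_i$ are independent, so that
\[
\EE_x[h(z)^2]\le9K^2+K^2\lambda^{-8n}/q\le9K^2+K^2R\le R^2
\]
whenever $R\ge R_0:=10K^2$.\qed

\section{Universal approximation under non-unital noise}\label{sec:nonunital}

We treat two settings together:
\begin{enumerate}
\item[(a)] $\Nn$ is non-unital and non-constant, and $k\ge k_0(\Nn)$;
\item[(b)] $\Nn=\E^{\tau\Ll}$ for a Lindblad generator with $\Ll(I)\ne0$, $0<\tau\le\tau_0(\Ll)$, and $k=2$.
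\end{enumerate}
The numbers $k_0$ and~$\tau_0$ are chosen in the proof. Constants depend only on~$\Nn$ in case~(a), and only on~$\Ll$ in case~(b).

\begin{theorem}\label{thm:nonunital}
In both settings, the following hold.
\begin{enumerate}
\item[(i)] For any probability measure~$\mu$, any $f$ with $\|f\|_{\Bb}\le1$ and any $n\ge2$, there is a noisy QNN with at most $C\log n$ qubits and $|h|\le5$ such that $\|f-F\|_{L^2(\mu)}\le3/\sqrt n$.
\item[(ii)] For any continuous $f:[0,1]^d\to[-1,1]$ and $\delta\in(0,\frac12]$, there is a noisy QNN with at most $Cd\log(1/\delta)$ qubits and $h=\pm1$ such that, on $[0,1]^d$,
\[
|f-F|\le\delta+\sup_{\|x-x'\|_\infty\le\delta}|f(x)-f(x')|.
\]
\end{enumerate}
\end{theorem}

\subsection{Reduction to two protected bits}
A \emph{program} is a finite list of instructions $(\varphi_j,G_j)$, with $\varphi_j:\RR^d\to\RR$ affine and $G_j:\{0,1\}^2\times\{0,1\}\to\{0,1\}^2$. Given an input~$x$ and a function $\Theta:\RR\to[0,1]$, it starts from $y_0=(0,0)$ and sets $y_j:=G_j(y_{j-1},s_j)$, where the bits~$s_j$ are independent and $\PP(s_j=1)=\Theta(\varphi_j(x))$.

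\begin{proposition}\label{prop:program}
For every integer $J\ge10$, there is a continuous $2\pi$-periodic function $\Theta:\RR\to[0,1]$ with
\begin{equation}\label{eq:theta}
\Theta(t)\le J^{-2}\ \text{ if }\cos t\ge\tfrac12,\qquad\Theta(t)\ge1-J^{-2}\ \text{ if }\cos t\le-\tfrac12,
\end{equation}
which has the following property. For every program with at most $J$ instructions, there is a noisy circuit on at most $C\log J$ qubits whose outcome determines two bits that are, for every~$x$, within total variation distance $1/J$ of the final state of the program.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:nonunital}]
Call the two bits of the program the \emph{flag} and the \emph{memory}.

(i) Take $J=10n$. We use reservoir sampling~\cite{Vitter}. For $i=1,\dots,n$, first set the flag to a bit of mean~$1/i$. If $i\ge2$, a constant phase achieves this, by~\eqref{eq:theta} and continuity; if $i=1$, set the flag to~$1$ directly. Then draw a bit with phase $\varphi_i(x)$ and copy it to the memory if the flag is~$1$. The index of the last copy is uniform, so the final memory has mean $\frac1n\sum_i\Theta(\varphi_i(x))$.

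Draw the $\varphi_i$ independently as in Lemma~\ref{lem:phase}. Then $\EE[\Theta(\varphi_i(x))]=A+Bf(x)$, where $A\in[0,1]$ is the mean of~$\Theta$ and, by~\eqref{eq:theta},
\[
B:=\frac1{2\pi}\int_0^{2\pi}\Theta(t)\cos t\,\D t\le\frac{(2-\sqrt3)-\sqrt3(1-2J^{-2})}{2\pi}\le-\frac15.
\]
Let $h:=(\text{memory}-A)/B$, so that $|h|\le5$. Over the choice of phases, the output of the program has mean $f(x)$ and variance at most $25/(4n)$. Some choice thus has $L^2(\mu)$ error at most $5/(2\sqrt n)$. Passing to the circuit adds at most $5/J\le1/(2\sqrt n)$.

(ii) Choose $l\in\NN$ with $\delta/8<2^{-l}\le\delta/4$, and do the following for each point $x'$ of the grid $2^{-l}\mathbb Z^d\cap[0,1]^d$. Set the flag to~$1$. For each $1\le i\le d$ and $0\le j\le l$, draw a test bit with phase $2^j(x_i-x'_i)$, and set the flag to~$0$ if this bit is~$1$. Then draw a bit with a constant phase whose mean is within $J^{-2}$ of $(1+f(x'))/2$, and copy it to the memory if the flag is~$1$. Let $J$ be the number of instructions plus $\lceil10/\delta\rceil$, so that $\log J\le Cd\log(1/\delta)$.

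For a grid point nearest to~$x$, all test phases have cosine at least~$\frac12$. If $\|x-x'\|_\infty>\delta$, some test phase has absolute value in $[\frac{2\pi}3,\frac{4\pi}3]$. With probability at least $1-1/J$, a copy is therefore made, and all copies come from points within~$\delta$ of~$x$. The copied bits are independent of the tests. Taking $h:=2\cdot\text{memory}-1$ gives the claim, since the three errors $1/J$, $J^{-2}$ and $1/J$ contribute at most $6/J\le\delta$.
\end{proof}

The rest of this section proves Proposition~\ref{prop:program}.

\subsection{Storing a bit and cooling ancillas}\label{subsec:sites}
As in the refrigerator of~\cite{BGH}, the noise itself supplies clean qubits. In case~(a), compose $\Nn$ with a unitary so that the linear part of its Bloch action has a non-zero eigenvalue; no power of~$\Nn$ is then constant. Let $\Ss:=\Nn^t$ in case~(a) and $\Ss:=\E^{t\Ll}$ in case~(b). Apply Lemma~\ref{lem:contract} with $q=1$ to $\Nn$, or to $\E^{t'\Ll}$ for a small~$t'$. It shows that, as $t\to\infty$, $\Ss$ converges exponentially fast to the constant channel whose output is the unique fixed point~$\sigma$, and $\sigma\ne I/2$.

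Choose a basis with $\langle1|\sigma|1\rangle<\frac12$, and fix $t$ so large that
\begin{equation}\label{eq:cool}
\Ss^\dagger(|1\rangle\langle1|)\le p_1I\qquad\text{for some }p_1<\tfrac12.
\end{equation}
Since $\Ss$ is not constant, there are a rank-one projection~$P$, an orthonormal basis $(\psi_0,\psi_1)$ and numbers $\bar p$ and $\Delta>0$ with
\[
\Ss^\dagger(P)=(\bar p+\Delta)|\psi_0\rangle\langle\psi_0|+(\bar p-\Delta)|\psi_1\rangle\langle\psi_1|.
\]
Fix a data gate with phase~$\varphi$ that takes $\sigma$ to a state $\sigma_\varphi$ whose Bloch vector makes the angle~$\varphi$ with that of~$\psi_0$. Then $\Tr[P\,\Ss(\sigma_\varphi)]=\bar p+\Delta'\cos\varphi$ with $\Delta'>0$.

A \emph{site} consists of $m$ data qubits and $m'>m$ ancillas, and carries two commuting projective measurements. Its \emph{value} is~$0$ if more than $\bar pm$ data qubits pass the test~$P$, and $1$ otherwise. It is \emph{cold} if its ancillas lie in the span of $2^{m'-m}$ fixed basis strings of lowest Hamming weight, and \emph{hot} otherwise. These measurements only serve the analysis, until the final readout.

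Apply $\Ss$ to all the qubits of a site. By choosing first~$m$ and then~$m'$ large, we can make the probability of each of the following events arbitrarily small:
\begin{enumerate}
\item[(S1)] the value is not~$v$, if the data qubits were in the state $\psi_v^{\otimes m}$;
\item[(S2)] the value is not~$0$ (respectively,~$1$), if they were in the state $\sigma_\varphi^{\otimes m}$ with $\cos\varphi\ge\frac12$ (respectively, $\cos\varphi\le-\frac12$);
\item[(S3)] the site is hot, whatever its previous state.
\end{enumerate}
For the first two, this is Chebyshev's inequality. For the third, diagonalising the operator in~\eqref{eq:cool} shows that the Hamming weight of the ancillas is stochastically dominated by a binomial variable with parameters $(m',p_1)$. Moreover, for fixed $p_2\in(p_1,\frac12)$ and large~$m'$, fewer than $2^{m'-m}$ strings have weight at most $p_2m'$.

\subsection{Voting on an expander}
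We protect bits by local votes, following~\cite{vN,Pippenger}, in the layout of~\cite{Zemor}. For every $w\in\NN$ and $r\ge3$, there is an $r$-regular bipartite multigraph with $w$ vertices on each side whose non-trivial eigenvalues have modulus at most $2\sqrt{r-1}$~\cite{MSS}. Fix $r=20000$, so that this bound is below $r/70$. By the expander mixing lemma, sets $A,A'$ on opposite sides are joined by at most $r|A||A'|/w+\frac r{70}\sqrt{|A||A'|}$ edges. Hence:
\begin{enumerate}
\item[(M)] for any set $A$ on one side, at most $w/100$ vertices on the other side send more than $(|A|/w+\frac17)r$ edges into~$A$.
\end{enumerate}

A \emph{register} has one site on each edge. We use three registers, that is, $3rw(m+m')$ qubits. Time is divided into \emph{rounds}, which use the two sides of the graph alternately. A round involves one, two or three registers, and rounds on different registers may run in parallel. It is specified by a \emph{rule}, which computes one bit per register from the values of the sites at a vertex.

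At each vertex of the side in use, we apply the following gate. Let $W_v$ be a unitary on $m'$ qubits that maps the cold subspace onto $\psi_v^{\otimes m}\otimes(\mathbb C^2)^{\otimes(m'-m)}$. Controlled on the values at the vertex, apply $W_v$ to the ancillas of each of its sites, with $v$ the bit prescribed for that register. Then swap the data qubits of each site with its first $m$ ancillas. This gate acts on at most $k_0:=3r(m+m')$ qubits, and leaves the data qubits of each cold site in the state $\psi_v^{\otimes m}$.

In case~(a), the gate layer is followed by $t-1$ idle layers, so that a round is the gate followed by~$\Ss$. In case~(b), the gate is compiled into a fixed number of layers of one- and two-qubit gates, which are followed by $\lceil t/\tau\rceil$ idle layers. A \emph{seed round} starts with all the qubits of a register in the state~$\sigma$, and replaces the gates above by the data gate with phase~$\varphi$ on every data qubit.

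A \emph{configuration} lists the value of every site involved and whether it is cold. For a set $\sX$ of configurations, $\Pi_{\sX}$ is the associated projection. Given the configurations before and after a round, a site is \emph{faulty} if it ends hot, or if it starts cold and does not end with the prescribed value. In a seed round, a site is faulty if it ends hot, or if $|\cos\varphi|\ge\frac12$ and the event~(S2) occurs. Set $\eta:=2^{-w}$.

\begin{lemma}\label{lem:round}
One can choose $m$, $m'$ and~$\tau_0$, independently of~$w$, so that the following hold. If $\sY$ contains every configuration reached from~$\sX$ with at most $w/100$ faulty sites, then a Stinespring isometry~$V$ of the round satisfies
\begin{equation}\label{eq:arrow}
\|(I-\Pi_{\sY})V\Pi_{\sX}\|\le\eta.
\end{equation}
A seed round has more than $w/100$ faulty sites with probability at most~$\eta^2$.
\end{lemma}

\begin{proof}
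Let $p>0$ be small and fix one initial configuration. Suppose first that the round is the exact gate followed by~$\Ss$. By (S1) and~(S3), we can arrange that a given vertex has a faulty site with probability at most $p/2$, for every state in this configuration. In case~(b), the channel at a vertex converges to the exact one in diamond norm as $\tau\to0$, uniformly over the finitely many rules. This probability is thus at most~$p$ in both cases.

The round and the subspace of the configuration are both tensor products over the vertices. Hence $j$ given vertices all have a faulty site with probability at most~$p^j$. Each vertex has at most $3r$ sites, so there are more than $w/100$ faulty sites with probability at most $2^wp^{w/(300r)}$. Summing amplitudes over the at most $4^{3rw}$ configurations in~$\sX$ bounds the norm in~\eqref{eq:arrow} by
\[
4^{3rw}\big(2^wp^{w/(300r)}\big)^{1/2},
\]
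which is at most~$\eta$ if $p$ is small in terms of~$r$. The same argument, with (S2) and~(S3), treats a seed round uniformly in~$\varphi$.
\end{proof}

We write $\sX\to\sY$ when~\eqref{eq:arrow} holds. Such errors add up over successive rounds. A configuration of one register is \emph{cool} if at most $w/100$ of its sites are hot. A vertex on the side used last \emph{shows}~$v$ if all its sites have value~$v$. Define
\begin{align*}
\sL_v&:=\{\text{cool configurations in which at most $0.1w$ vertices fail to show $v$}\},\\
\sM_v&:=\{\text{cool configurations in which at most $0.51w$ vertices fail to show $v$}\}.
\end{align*}
For several registers, $\sL_y$ is the product of the sets $\sL_{y_i}$. The \emph{vote with bias~$v$} is the rule that prescribes $1-v$ if at least two thirds of the sites at the vertex have value $1-v$, and prescribes $v$ otherwise.

\begin{lemma}\label{lem:rules}\leavevmode
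\begin{enumerate}
\item[(i)] Under any rule, $\{\text{all}\}\to\{\text{cool}\}$ and $\{\text{cool}\}\to\sM_0\cup\sM_1$. Under the constant rule~$0$, $\{\text{cool}\}\to\sL_0$.
\item[(ii)] Under the vote with bias~$v$, $\sL_0\to\sL_0$, $\sL_1\to\sL_1$ and $\sM_v\cup\sL_{1-v}\to\sL_0\cup\sL_1$.
\item[(iii)] Under the rule that takes the majority in each register and then applies a Boolean map~$G$, we have $\sL_y\to\sL_{G(y)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:round}, we may assume that at most $w/100$ sites are faulty. The new configuration is then cool. If the old one was cool too, all but $w/50$ vertices show the prescribed bit in each register. This proves~(i).

In~$\sM_v$, every site of value $1-v$ touches a vertex that fails to show~$v$. Since $0.51+\frac17<\frac23$, property~(M) shows that the vote with bias~$v$ prescribes~$v$ at all but $w/100$ vertices. In $\sL_{1-v}$, it prescribes $1-v$ at all but $w/100$ vertices, since $0.1+\frac17<\frac13$. The new configuration is in~$\sL_v$ in the first case and in~$\sL_{1-v}$ in the second. As $\sL_v\subset\sM_v$, this proves~(ii). In~(iii), all the majorities are correct at all but $3w/100$ vertices, and $\frac3{100}+\frac1{50}\le\frac1{10}$.
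\end{proof}

\subsection{From a phase to a protected random bit}
When $\cos\varphi$ is close to zero, a seed round leaves the register between $\sL_0$ and~$\sL_1$, and reading it could corrupt the memory. We cannot avoid such phases, since all the randomness of a program comes from them. We force a decision by votes with random biases, as in Rabin's agreement protocol~\cite{Rabin}. A degree bound then gives one sequence of biases that works for all phases, and this sequence is built into the circuit.

\begin{lemma}\label{lem:threshold}
For large~$w$, there are biases $v_0,\dots,v_w$ such that a seed round followed by these $w+1$ votes ends in $\sL_0\cup\sL_1$ with probability at least $1-2^{-w/2}$, for every~$\varphi$. The probability $\Theta(\varphi)$ of ending in~$\sL_1$ is a trigonometric polynomial. It is at most $2^{-w/2}$ if $\cos\varphi\ge\frac12$, and at least $1-2^{-w/2}$ if $\cos\varphi\le-\frac12$.
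\end{lemma}

\begin{proof}
Fix $\varphi$ and draw the biases independently and uniformly. Let $\xi_j$ be the purified state after the vote~$v_j$, and let $u_j$ be the squared norm of its component outside $\sL_0\cup\sL_1$. By Lemmas~\ref{lem:round} and~\ref{lem:rules}(i), its component outside $\sM_0\cup\sM_1$ has norm at most~$2\eta$. Split its component in $(\sM_0\cup\sM_1)\setminus(\sL_0\cup\sL_1)$ into orthogonal parts $\xi^0$ and~$\xi^1$, supported in $\sM_0$ and~$\sM_1$. If $v_{j+1}=v$, Lemma~\ref{lem:rules}(ii) gives
\[
\sqrt{u_{j+1}}\le\|\xi^{1-v}\|+3\eta.
\]
Now $\|\xi^0\|^2+\|\xi^1\|^2\le u_j$, and $\xi_j$ does not depend on~$v_{j+1}$. Hence $\EE[u_{j+1}]\le\frac12\EE[u_j]+15\eta$, and $\EE[u_w]\le31\eta$.

This holds for each~$\varphi$, so we can fix biases for which the mean of~$u_w$ over $\varphi\in[0,2\pi]$ is at most $31\eta$. The circuit has $mrw$ data gates, so $u_w$ and~$\Theta$ are trigonometric polynomials in~$\varphi$ of degree at most $mrw$. Since $u_w\ge0$, each of its Fourier coefficients is bounded by its mean. For large~$w$, we get
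\[
\sup_\varphi u_w\le31(2mrw+1)\eta\le2^{-w/2}.
\]
If $|\cos\varphi|\ge\frac12$, the seed round ends in the appropriate set~$\sL_v$ up to a vector of norm~$\eta$, and every vote preserves~$\sL_v$ up to~$\eta$. The probability of ending elsewhere is at most $(w+2)^2\eta^2\le2^{-w/2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:program}}
Two registers hold the state of the program, and are initialised by two rounds of the constant rule~$0$. Instruction~$j$ is executed as follows. The third register idles for $C_0w$ rounds, and then runs the circuit of Lemma~\ref{lem:threshold} with phase $\varphi_j(x)$. Meanwhile, the other two registers repeat the rule of Lemma~\ref{lem:rules}(iii) with the identity map. A joint round then applies~$G_j$. We add one idle round if necessary, so that all instructions start on the same side of the graph and share the same function~$\Theta$.

For a large constant~$C_0$, the idle period is within~$\eta$, in diamond norm, of replacing each qubit of the third register by~$\sigma$. We make this replacement throughout, at a total cost of~$J\eta$. Just before each joint round, the third register is then in a product state with the other two.

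Let $\pi_j(y)$ be the probability that these two registers are in~$\sL_y$ after $j$ instructions, and set $\beta_j^2:=1-\sum_y\pi_j(y)$ and $\eta':=2^{-w/4}$. Initially, $\pi_0(0,0)\ge1-4\eta^2$. Decompose the purified state of the two registers along the sets~$\sL_y$ at the start of instruction~$j$, and that of the third register along $\sL_0$ and~$\sL_1$ just before the joint round. Up to a vector of norm at most $\beta_{j-1}+\eta'$, the state after the instruction is then a sum of eight orthogonal vectors indexed by $(y,s)$. By Lemma~\ref{lem:threshold}, their squared norms are $\pi_{j-1}(y)\PP(s_j=s)+O(\eta')$. By Lemma~\ref{lem:rules}(iii), the vector $(y,s)$ is within $O(w\eta)\le\eta'$ of the subspace of $\sL_{G_j(y,s)}$. Therefore $\beta_j\le\beta_{j-1}+9\eta'$, and
\[
\pi_j(y')=\sum_{G_j(y,s)=y'}\pi_{j-1}(y)\,\PP(s_j=s)+O(\beta_{j-1}+\eta').
\]
Stochastic matrices do not increase $\ell^1$ distances, so the final~$\pi_j$ is within $O(J^2\eta')$ of the law of the program.

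Finally, measure the data qubits in the eigenbasis of~$P$, and take the majority of the site values in each of the two registers. On~$\sL_y$, this returns~$y$. Choosing $w=\lceil C\log J\rceil$ with $C$ large makes the total error at most $1/J$ and gives~\eqref{eq:theta}. The circuit has $3rw(m+m')=O(\log J)$ qubits.\qed

\section{Consequences and examples}\label{sec:consequences}

\subsection{Proof of Theorem~\ref{thm:main}}
If $\Nn$ is unital with $\lambda=1$, Theorem~\ref{thm:unital} applies with $q=1$ and every~$n$, so that $\Ee(1,R)=0$.

If $\Nn$ is unital with $0<\lambda<1$, take $n=\lfloor\log(qR)/(8\log(1/\lambda))\rfloor$ in Theorem~\ref{thm:unital}. This integer is positive for large~$q$. Together with Theorem~\ref{thm:lowerunital}, this gives $\Ee(q,R)\asymp(q\log q)^{-1/2}$, hence $Q(\delta)\asymp\delta^{-2}/\log(1/\delta)$. If $\eps\le\frac12$, then $\log(1/\lambda)\le2\eps$, and $n\ge1$ for all~$q$ because $R_0\ge2^8$. This proves~\eqref{eq:law}.

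If $\Nn$ is not unital, Theorems~\ref{thm:lowernonunital} and~\ref{thm:nonunital}(i) give $Q(\delta)\asymp\log(1/\delta)$.\qed

\subsection{Post-processing, twirling and gate size}

\begin{remark}[The price of affine correction]
By Theorem~\ref{thm:lowerunital}, accuracy~$\delta$ on $q$ qubits requires
\[
R\ge\frac{\eps}{2q}\exp\Big(\frac{c\,\eps}{q\delta^2}\Big).
\]
With $q=O(\log(1/\delta))$, the scale must grow exponentially in $\delta^{-2}/\log(1/\delta)$. The amplification of shot noise in~\cite{GJM} therefore cannot be avoided by another circuit or another readout. Similar exponential costs are known for error mitigation~\cite{TTG}; here the network is not required to imitate any ideal circuit.
\end{remark}

\begin{remark}[Twirling]
Amplitude damping with probability $p\in(0,1)$ has $Q(\delta)\asymp\log(1/\delta)$, with two-qubit gates if $p$ is small. Its Pauli twirl is unital with $\lambda=\sqrt{1-p}$, and has $Q(\delta)\asymp\delta^{-2}/\log(1/\delta)$. Twirling, suggested in~\cite{GJM} as a way to make the noise easier to model, thus has an exponential cost in qubits. This is an architecture-independent counterpart of the effect observed in~\cite{vRSG,Nguyen}.
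\end{remark}

\begin{remark}[Gate size]
Two-qubit gates do not suffice for every non-unital channel. Let $\Nn$ replace a qubit by a state $\sigma\ne I/2$ with probability $p\in(\frac12,1)$, and let $k=2$. As in~\cite{Razborov}, the state after $T$ layers is independent of the initial state unless some path through the circuit escapes all replacements. There are at most $q2^T$ paths, so $\zeta(T)\le2q(2-2p)^T$. Proposition~\ref{prop:memory} gives $Q(\delta)\ge c\,\delta^{-2}/\log(1/\delta)$, whereas gates of a larger fixed size give $Q(\delta)\asymp\log(1/\delta)$.
\end{remark}

\subsection{A portfolio of Put options}
The targets of Lemma~\ref{lem:count} oscillate rapidly, but in high dimension simple targets are hard as well. Let $g$ be the Black-Scholes price of the truncated Put of~\cite{GJM}, as a function of the log-spot, with strike~$1$, truncation level~$0.4$, volatility~$0.2$ and maturity~$1$. It satisfies $\|g\|_{\Bb}\le1$~\cite[Section~2.3]{GJM}. Let $\mu$ be the standard Gaussian measure on~$\RR^d$ and
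\[
f_d(x):=\frac1d\sum_{i=1}^dg(x_i),\qquad\chi:=\int g(x_1)(x_1^2-1)\,\mu(\D x),\qquad\delta_d:=\frac{|\chi|}{4\sqrt d}.
\]
Here $\chi$ is the integral of the payoff against the second derivative of the Gaussian density with mean $-0.02$ and variance $1.04$. That derivative is negative on the support $[\log0.4,0]$ of the payoff, so $\chi\ne0$.

Since $\|f_d\|_{\Bb}\le1$, accuracy~$\delta_d$ is attained with one qubit under dephasing and with $O(\log d)$ qubits under amplitude damping. Under unital noise with $\eps>0$, it requires
\begin{equation}\label{eq:portfolio}
q\ge\frac{c\,\eps d}{\log(2dR)}.
\end{equation}
To see this, we may assume $q\le d$. By~\eqref{eq:truncate} and~\eqref{eq:zetaunital}, with $T=\lceil C\eps^{-1}\log(2dR)\rceil$, the output is within $\delta_d/2$ of a bounded function~$F'$ of at most $qT$ linear forms. Suppose that $qT\le d/2$. Let $\Pi$ be the orthogonal projection onto the common kernel of these forms, of rank $d'\ge d/2$, and let $t(x):=|\Pi x|^2-d'$. Then $\langle F',t\rangle=0$ by independence, $\langle f_d,t\rangle=\chi d'/d$ and $\|t\|^2=2d'$. Hence $\|f_d-F'\|\ge|\chi|\sqrt{d'/2}/d\ge2\delta_d$, a contradiction. This proves~\eqref{eq:portfolio}.

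\section{Conclusion and outlook}\label{sec:conclusion}

At a fixed local noise rate and with bounded shot noise, the qubit cost of universal approximation is $1$, of order $\log(1/\delta)$, or of order $\delta^{-2}/\log(1/\delta)$. Which case occurs depends only on whether the channel is unital and on whether it preserves the length of some Bloch vector. Under depolarising noise, no architecture improves on unentangled qubits by more than a constant factor. Under relaxation, the bound of the noiseless theory is recovered up to constants.

Three questions are left open. The constants in the logarithmic regime do not match, and the exact exponential decay rate of $\Ee(q,R)$ under amplitude damping is unknown. For two-qubit gates, the cost can pass from logarithmic to polynomial as non-unital noise becomes stronger, and we have not located this transition. Finally, our non-unital construction uses an expander, and it remains to decide whether $O(\log(1/\delta))$ qubits suffice on a line or a planar chip.

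\begin{thebibliography}{99}
\bibitem{ABIN} D.~Aharonov, M.~Ben-Or, R.~Impagliazzo and N.~Nisan, \emph{Limitations of noisy reversible computation}, arXiv:quant-ph/9611028, 1996.
\bibitem{Barron} A.~R.~Barron, \emph{Universal approximation bounds for superpositions of a sigmoidal function}, IEEE Trans. Inform. Theory, 39 (1993), pp.~930--945.
\bibitem{BSL} M.~Baumann, J.~Stein and C.~Linnhoff-Popien, \emph{The fundamental memory ceiling of noisy quantum reservoirs}, arXiv:2610.26228, 2026.
\bibitem{BGH} M.~Ben-Or, D.~Gottesman and A.~Hassidim, \emph{Quantum refrigerator}, arXiv:1301.1995, 2013.
\bibitem{Berta} M.~Berta, M.~Christandl, R.~Colbeck, J.~M.~Renes and R.~Renner, \emph{The uncertainty principle in the presence of quantum memory}, Nature Physics, 6 (2010), pp.~659--662.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
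\bibitem{FMS} O.~Fawzi, A.~M\"uller-Hermes and A.~Shayeghi, \emph{A lower bound on the space overhead of fault-tolerant quantum computation}, arXiv:2202.00119, 2022.
\bibitem{GVT} F.~J.~Gil Vidal and D.~O.~Theis, \emph{Input redundancy for parameterized quantum circuits}, Frontiers in Physics, 8 (2020), 297.
\bibitem{GJ} L.~Gonon and A.~Jacquier, \emph{Universal approximation theorem and error bounds for quantum neural networks and quantum reservoirs}, arXiv:2307.12904, 2023.
\bibitem{GJM} L.~Gonon, A.~Jacquier and M.~Mordarski, \emph{Quantitative universal approximation for noisy quantum neural networks}, arXiv:2604.02064, 2026.
\bibitem{KR} C.~King and M.~B.~Ruskai, \emph{Minimal entropy of states emerging from noisy quantum channels}, IEEE Trans. Inform. Theory, 47 (2001), pp.~192--209.
\bibitem{MSS} A.~W.~Marcus, D.~A.~Spielman and N.~Srivastava, \emph{Interlacing families IV: Bipartite Ramanujan graphs of all sizes}, SIAM J. Comput., 47 (2018), pp.~2488--2509.
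\bibitem{Mele} A.~A.~Mele, A.~Angrisani, S.~Ghosh, S.~Khatri, J.~Eisert, D.~Stilck Fran\c{c}a and Y.~Quek, \emph{Noise-induced shallow circuits and the absence of barren plateaus}, Nature Physics, 22 (2026), p.~751.
\bibitem{MFW} A.~M\"uller-Hermes, D.~Stilck Fran\c{c}a and M.~M.~Wolf, \emph{Relative entropy convergence for depolarizing channels}, J. Math. Phys., 57 (2016), 022202.
\bibitem{Nguyen} V.-Q.-M.~Nguyen, T.-V.~Truong, H.-L.~Nguyen and T.-K.~Le, \emph{Zero- versus infinite-temperature damping in variational quantum circuits: feature scale, sampling cost, and frame gauge}, arXiv:2610.01466, 2026.
\bibitem{PS} A.~P\'erez-Salinas, D.~L\'opez-N\'u\~nez, A.~Garc\'ia-S\'aez, P.~Forn-D\'iaz and J.~I.~Latorre, \emph{One qubit as a universal approximant}, Phys. Rev. A, 104 (2021), 012405.
\bibitem{Pippenger} N.~Pippenger, \emph{On networks of noisy gates}, in Proc. 26th FOCS, 1985, pp.~30--38.
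\bibitem{Rabin} M.~O.~Rabin, \emph{Randomized Byzantine generals}, in Proc. 24th FOCS, 1983, pp.~403--409.
\bibitem{Razborov} A.~A.~Razborov, \emph{An upper bound on the threshold quantum decoherence rate}, Quantum Inf. Comput., 4 (2004), pp.~222--228.
\bibitem{SS} O.~Shtanko and K.~Sharma, \emph{Complexity of local quantum circuits under nonunital noise}, arXiv:2411.04819, 2024.
\bibitem{TTG} R.~Takagi, H.~Tajima and M.~Gu, \emph{Universal sampling lower bounds for quantum error mitigation}, Phys. Rev. Lett., 131 (2023), 210602.
\bibitem{vRSG} C.~van Rossum, S.~Shrapnel and R.~Gupta, \emph{Exploiting biased noise in variational quantum models}, arXiv:2510.24050, 2025.
\bibitem{Vitter} J.~S.~Vitter, \emph{Random sampling with a reservoir}, ACM Trans. Math. Software, 11 (1985), pp.~37--57.
\bibitem{vN} J.~von Neumann, \emph{Probabilistic logics and the synthesis of reliable organisms from unreliable components}, in Automata Studies, Princeton University Press, 1956, pp.~43--98.
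\bibitem{Zemor} G.~Z\'emor, \emph{On expander codes}, IEEE Trans. Inform. Theory, 47 (2001), pp.~835--837.
\end{thebibliography}

\end{document}
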